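\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\inte}{int}

\title{Robustness of Symbolic Perturbation by Disjoint Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an optimization algorithm given by finite decision trees with continuous tests, for a problem with continuous costs. Jacobs showed that if the algorithm breaks ties by symbolic perturbation, then any set of weight vectors with empty interior may be ignored in proving feasibility, bounds on resources determined by the tree path, and continuous bounds on the cost.

We give a short proof of this theorem in its full generality. To each leaf we attach an open cell that does not depend on how ties are broken. The cells are disjoint, and symbolic perturbation places every input in the closure of the cell of its leaf. Using this fact twice proves the theorem. We also show that the closure property characterizes the runs that symbolic perturbation can produce.
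\end{abstract}

\section{Introduction}

If two open sets are disjoint, then neither meets the closure of the other.

Suppose that we have a family of disjoint open sets, called cells, and a rule that assigns to each point a cell having that point in its closure. On the boundaries the rule may be erratic. Inside a cell it has no choice: it must assign the cell itself. So, arbitrarily close to any point, there is a non-empty open set on which the rule makes the same assignment as at that point. We show that this observation accounts for the robustness theorem of Jacobs~\cite[Theorem~2]{Jacobs}.

\paragraph{Motivation.}
Jacobs' theorem justifies assumptions such as ``all weights are distinct'' in the analysis of algorithms that break ties by symbolic perturbation. The intuition, familiar from computational geometry~\cite{EM,Yap,Seidel}, is that a perturbed run is an ordinary run on a nearby input. But the theorem allows much more than the usual geometric setting. The excluded set, or \emph{null case}, may be dense and may contain the whole perturbation curve. A test may vanish on an open set, so that nearby inputs still have ties. Those inputs break their ties by their own perturbations, which need not be related to one another.

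The proof in~\cite{Jacobs} therefore studies the set of inputs that reach a given node. An induction over the tree, with three cases, shows that this set is semi-open. Cost bounds are then transferred by means of a class of ``locally continuous'' functions, two results on suprema, and a composition lemma. We know of no other proof of the theorem in this generality.

\paragraph{Our contribution.}
We replace the set of inputs that reach a leaf by a cell defined from the tests alone. That an input lies in the closure of its cell can be read off from the definition of symbolic perturbation, without asking what the algorithm does on any other input. Disjointness of the cells then determines the behavior on nearby inputs. This removes the induction, the analysis of ties at nearby inputs, and all the auxiliary results on semi-open sets and locally continuous functions. The whole argument consists of Lemma~\ref{lem:cell} and the proof of Theorem~\ref{thm:robust}, and it uses no outside result.

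\paragraph{Paper organization.}
Sections~\ref{sec:math} and~\ref{sec:model} fix notation and recall the model. The proof is in Section~\ref{sec:main}, and Section~\ref{sec:example} illustrates it. Section~\ref{sec:existence}, which is not needed for the main theorem, shows that every choice of an adjacent cell comes from a symbolic perturbation. Earlier work is discussed in Section~\ref{sec:summary}.

\section{Mathematical background}
\label{sec:math}

Weights are taken from a set $Q\subseteq\RR$, for instance the rational, the real algebraic or the real numbers. All topological notions refer to $Q^n$ with the Euclidean distance. We write $\inte X$ for the interior of $X$ and $\overline X$ for its closure. Thus $w\in\overline X$ means that every open set containing $w$ meets $X$.

\begin{definition}
A set $X\subseteq Q^n$ is \emph{nowhere open} if $\inte X=\emptyset$. It is \emph{semi-open} if $X\subseteq\overline{\inte X}$.
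\end{definition}

These are Definitions~1 and~2 of~\cite{Jacobs}; semi-open sets go back to Levine~\cite{Levine}. A statement holds \emph{for small $a$} if it holds for all $a$ in some interval $(0,\delta)$ with $\delta>0$.

\section{Weighted problems and decision trees}
\label{sec:model}

We use the model of~\cite{Jacobs}. A \emph{weighted combinatorial optimization problem} $P$ consists of \emph{structures} $S=(n,W,L,\cost)$. Here $W\subseteq Q^n$ is a semi-open set of weight vectors, $L$ is the set of feasible solutions, and $\cost(\cdot,l):W\to\RR$ is continuous for every $l\in L$. An \emph{instance} is a pair $(S,w)$ with $w\in W$, and its optimal value is $\OPT(S,w)=\min_{l\in L}\cost(w,l)$.

A \emph{deterministic algorithm} $A$ has a finite binary tree for each structure. Every leaf carries an output, which is a member of $L$ or the failure symbol $l_f$. Every internal node carries a continuous \emph{branching function} $v:W\to Q$, and we use the same letter for the node and its function. On input $(S,w)$ the algorithm walks from the root to a leaf and returns the output found there. It turns left at $v$ if $v(w)<0$ and right if $v(w)>0$. At a \emph{tie}, where $v(w)=0$, a deterministic \emph{tie breaking policy} chooses the turn.

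\section{Null cases and robustness}
\label{sec:main}

The next two definitions restate Definitions~4--6 of~\cite{Jacobs}.

\begin{definition}
A set $\mathcal C$ of instances is a \emph{null case} if $\{w\in W\mid (S,w)\in\mathcal C\}$ is nowhere open for every structure $S$.
\end{definition}

\begin{definition}
\label{def:sp}
Fix an instance $(S,w)$. A function $h:\RR\to\RR^n$ with $\lim_{a\to0}h(a)=h(0)=0$ is an \emph{admissible direction} at $w$ if
\begin{itemize}
\item[(i)] $w+h(a)\in\inte W$ for small $a$, and
\item[(ii)] each branching function $v$ of the tree is \emph{decreasing}, \emph{constant} or \emph{increasing} along $h$. These terms mean that, for small $a$, the function $v-v(w)$ is respectively negative, zero or positive throughout some neighborhood of $w+h(a)$.
\end{itemize}
An algorithm \emph{uses symbolic perturbation} if every instance has an admissible direction such that, at a tie, the algorithm turns left exactly when the branching function is decreasing along it.
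\end{definition}

In~\cite{Jacobs} the values of $h$ lie in $Q^n$. Allowing values in $\RR^n$ only weakens the hypothesis of the theorem below.

Fix a structure $S$, and let $\lambda(w)$ be the leaf that $A$ reaches on $(S,w)$. Define the \emph{cell} of a leaf $\lambda$ by
\[
U_\lambda=\inte\left\{x\in W \;\middle|\;
\begin{array}{l}
v(x)<0\text{ whenever the path to $\lambda$ turns left at }v,\\
v(x)\ge0\text{ whenever the path to $\lambda$ turns right at }v
\end{array}\right\}.
\]
The cells are open. They are pairwise disjoint, since two paths impose opposite conditions at the node where they part.

\begin{lemma}
\label{lem:cell}
Let $A$ use symbolic perturbation, let $w\in W$, and let $h$ be the direction used at $w$. Then $w+h(a)\in U_{\lambda(w)}$ for small $a$. In particular,
\begin{equation}
\label{eq:closure}
w\in\overline{U_{\lambda(w)}}.
\end{equation}
\end{lemma}

\begin{proof}
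Let $v$ be an internal node on the path to $\lambda(w)$. For small $a$, the point $w+h(a)$ lies in $\inte W$, and the inequality required at $v$ holds on a neighborhood of it. If $v(w)\neq0$, this follows from the continuity of $v$, because $w+h(a)\to w$. If $v(w)=0$, it is the tie breaking rule: $A$ turns left if $v$ is negative on these neighborhoods, and right if $v$ is zero or positive on them. The path is finite, so for small $a$ we can intersect the neighborhoods obtained for its nodes. This gives $w+h(a)\in U_{\lambda(w)}$.
\end{proof}

\begin{theorem}[Jacobs]
\label{thm:robust}
Let $A$ be a deterministic algorithm for a weighted combinatorial optimization problem $P$, and suppose that $A$ uses symbolic perturbation. Then $A$ is \emph{robust}: for every null case $\mathcal C$, each of the following statements holds for all instances $(S,w)$ as soon as it holds for those outside $\mathcal C$.
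\begin{itemize}
\item[a)] $A$ returns a member of $L$.
\item[b)] The runtime (or memory consumption) of $A$ is at most $t(S)$. Here $t:P\to\NN$, and the resource is assumed to depend only on the path taken in the tree.
\item[c)] The solution returned by $A$ has cost at most $b(S,w)$. Here $b(S,\cdot):W\to\RR$ is continuous for each $S$.
\end{itemize}
\end{theorem}

The consequences for optimality and approximation carry over as well.

\begin{corollary}
\label{cor:approx}
Under the same hypotheses, the same is true of the following statements.
\begin{itemize}
\item[d)] $A$ returns an optimal solution.
\item[e)] $A$ returns a solution of cost at most $c(S,w)\OPT(S,w)$. Here, for each $S$, the factor $c(S,\cdot)$ is continuous, and either it is nonnegative or $\OPT(S,\cdot)$ is continuous (as it is when $L$ is finite).
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
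Fix an instance $(S,w)$ and an open neighborhood $N$ of $w$. By~\eqref{eq:closure}, the open set $N\cap U_{\lambda(w)}$ is non-empty, so it contains a point $x$ with $(S,x)\notin\mathcal C$. Now apply~\eqref{eq:closure} to $x$: its neighborhood $U_{\lambda(w)}$ meets $U_{\lambda(x)}$. The cells are disjoint, so $\lambda(x)=\lambda(w)$.

Thus there are instances outside $\mathcal C$, arbitrarily close to $(S,w)$, on which $A$ takes the same path and returns the same output $l$. This proves a) and b). In c), we have $\cost(x,l)\le b(S,x)$ for points $x$ arbitrarily close to $w$, and continuity gives $\cost(w,l)\le b(S,w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Part d) is the case $c=1$ of e). For e), consider one structure $S$ at a time. If $c(S,\cdot)\ge0$, apply c) with $b(S,\cdot)=c(S,\cdot)\cost(\cdot,l')$ for each $l'\in L$, and then take $l'$ optimal for the instance in question. If $\OPT(S,\cdot)$ is continuous, apply c) with $b=c\cdot\OPT$.
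\end{proof}

\section{An example}
\label{sec:example}

Suppose we want the smallest of three real numbers, so that $W=\RR^3$, $L=\{1,2,3\}$ and $\cost(w,i)=w_i$. The algorithm tests $w_1-w_2$, $w_2-w_3$ and $w_3-w_1$ in turn. At the test $w_i-w_j$, a left turn is a win for $i$ and a right turn is a win for $j$. The algorithm returns the index that has won twice, and fails if there is none. Under any policy it is optimal outside the null case in which two weights coincide.

Six of the eight leaves have cells of the form $\{x\mid x_i<x_j<x_k\}$. The other two are the failure leaves. The conditions for three left turns are contradictory, and those for three right turns define the line $x_1=x_2=x_3$. Both failure leaves therefore have empty cells.

The policy that always turns right at a tie fails on this line. By~\eqref{eq:closure}, symbolic perturbation never reaches a leaf with an empty cell. For instance, $h(a)=a\cdot(1,2,3)$ awards each tie to the smaller index. It sends the points of the line to the adjacent cell $\{x\mid x_1<x_2<x_3\}$, whose output remains optimal on its closure.

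The proof of Theorem~\ref{thm:robust} uses~\eqref{eq:closure} at both $w$ and $x$, and a still smaller tree shows why. Take $W=\RR$ and the single test $v\equiv0$, with a feasible left leaf and a failing right leaf. Let the policy turn right only at $w=0$. The run on $0$ obeys Definition~\ref{def:sp} with $h(a)=a$, yet the algorithm fails exactly on the null case $\{0\}$. Knowing the perturbation at $w$ alone is not enough.

\section{Proof of existence, and a converse}
\label{sec:existence}

Jacobs also proved that symbolic perturbation policies always exist~\cite[Theorem~3]{Jacobs}. His construction, carried out inside a prescribed cell, shows that~\eqref{eq:closure} is the only constraint on their runs.

\begin{theorem}
\label{thm:existence}
Every tree as in Section~\ref{sec:model} admits a symbolic perturbation policy in the sense of Definition~\ref{def:sp}. A map $w\mapsto\lambda(w)$ from $W$ to the leaves is produced by such a policy if and only if it satisfies~\eqref{eq:closure} for all $w\in W$.
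\end{theorem}

\begin{lemma}
\label{lem:direction}
If $O\subseteq W$ is open and $w\in W\cap\overline O$, then there is an admissible direction $h$ at $w$ with $w+h(a)\in O$ for all $a>0$.
\end{lemma}

\begin{proof}
A continuous function $f$ on a non-empty open set $V$ has constant sign on a non-empty open subset: take $\{f>0\}$ or $\{f<0\}$ if one of them is non-empty, and $V$ otherwise. For $k\ge1$, start from the points of $O$ at distance less than $1/k$ from $w$, and shrink this set once for each function $v-v(w)$. We obtain a non-empty open set $V_k$ on which all these functions have constant sign.

There are finitely many sign patterns, so after passing to a subsequence we may assume that the pattern is the same for all $k$. Choose $x_k\in V_k$, and put $h(0)=0$ and $h(a)=x_{\lceil1/|a|\rceil}-w$ for $a\ne0$. Then $\|h(a)\|\le|a|$, and the sets $V_k$ supply the neighborhoods required in Definition~\ref{def:sp}.
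\end{proof}

If $Q$ is closed under subtraction, this direction takes its values in $Q^n$.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Since $W$ is semi-open, Lemma~\ref{lem:direction} with $O=\inte W$ gives an admissible direction at every $w$, and hence a policy. Condition~\eqref{eq:closure} is necessary by Lemma~\ref{lem:cell}. Conversely, given a map satisfying~\eqref{eq:closure}, choose the direction $h$ at $w$ from Lemma~\ref{lem:direction} with $O=U_{\lambda(w)}$. If the resulting policy leads $w$ to the leaf $\mu$, then Lemma~\ref{lem:cell} gives $w+h(a)\in U_\mu\cap U_{\lambda(w)}$ for small $a$. Hence $\mu=\lambda(w)$.
\end{proof}

\section{Summary, related work and further questions}
\label{sec:summary}

In a finite decision tree with continuous tests, symbolic perturbation amounts to choosing for each input a cell that has the input in its closure. Robustness follows because the cells are open and disjoint.

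\paragraph{Generalizations.}
The proof of Theorem~\ref{thm:robust} transfers any property that, for each fixed leaf, holds on a relatively closed subset of $W$. This includes continuous lower bounds, and so covers maximization problems.

It also gives the extension to finite directed graphs mentioned in~\cite{Jacobs}. Unfold a graph with $m$ nodes into a tree, and cut the tree at depth $m$. Under symbolic perturbation, the turn at a node depends only on that node and the input. A run therefore reaches the cut exactly when it repeats a node, that is, when it never terminates. Every leaf that is reached is also reached outside the null case, so termination outside the null case implies termination everywhere.

\paragraph{Discussion of related results.}
The model, the robustness theorem with its corollary, and the construction in Lemma~\ref{lem:direction} are due to Jacobs~\cite{Jacobs}. Our Lemma~\ref{lem:cell} is the counterpart of the invariant in the proof of his Lemma~3, namely that $w+h(a)$ is an interior point of the set of inputs reaching a node. That invariant concerns the runs on all inputs near $w+h(a)$, whereas ours concerns only the signs of the tests there.

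His Lemma~3 is a by-product of our argument. The set of inputs reaching a leaf $\lambda$ lies between $U_\lambda$ and $\overline{U_\lambda}$, so it is semi-open, and the set for an internal node is a union of such sets. His Lemmas~1 and~4 and Theorem~1 are not needed. His proof of c) bounds the quotient of the cost by $b$, which presupposes $b>0$; passing to the limit at a fixed leaf works for bounds of any sign.

The idea of explaining a perturbed run by nearby inputs is older. It underlies the schemes of Edelsbrunner and M\"ucke~\cite{EM}, Yap~\cite{Yap}, and Emiris, Canny and Seidel~\cite{ECS}. Seidel~\cite{Seidel} treats perturbations as curves and computation with them as the computation of limits, and the last step of our proof is of this kind. For polynomial tests, Irving and Green~\cite[Section~4]{IG} remark that errors in a perturbed algorithm show up on sets of positive measure, because the inequalities along a path define an open set. This is close in spirit to our proof of a). Full-dimensional leaves are also a familiar tool for linear decision trees; see, for example,~\cite{KLM}. More recently, Kupfer~\cite{Kupfer} transferred correctness to tied inputs by reproducing the run on an input with distinct entries, for tests that are products of differences. Nonzero polynomial tests have no ties on a dense open set. In Jacobs' model ties can persist on open sets, and the second use of~\eqref{eq:closure} handles this without a separate case.

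\paragraph{Directions for future work.}
By Theorem~\ref{thm:existence}, one can recognize implicit symbolic perturbation by checking~\eqref{eq:closure}, without exhibiting a direction. It would be useful to know for which commonly used tie breaking rules this check is the easier one.

\end{document}
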